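# Exact Conditions for Weak Convergence of Cesàro Means of Powers and Two-Factor Products of Hybrid Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cesàro means of a bounded orbit of a normally $m$-generalized hybrid mapping converge weakly. This paper asks whether the same is true for powers and products of such mappings. For bounded orbits in real Hilbert spaces, we find necessary and sufficient conditions on the coefficients for weak convergence of three kinds of means: the modulated means of a finite commutative family, the means formed from powers of its members, and the means of a product $S_1^{v_1}S_2^{v_2}$ of two commutative mappings. For $m=1$, all these means converge. For $m=2$, the means of odd powers converge, while those of even powers and of products can diverge. For $m\ge3$, the means of any power $d\ge2$ can diverge. If only rational coefficients are allowed, the means of the $d$th power always converge exactly when $\gcd(d,m!)=1$. The counterexamples are continuously differentiable mappings of a closed disc.

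2020 *Mathematics Subject Classification.* 47H09, 47H25, 47A35.

*Key words and phrases.* Cesàro means; normally $m$-generalized hybrid mapping; commutative mappings; modulated ergodic theorem.

## 1. Introduction

Throughout, $C$ is a nonempty subset of a real Hilbert space $H$, and $\mathbb T$ is the unit circle. The set $C$ need not be closed or convex.

**Definition 1.1** ([12]). Let $A(z)=\sum_{k=0}^m a_kz^k$ and $B(z)=\sum_{k=0}^m b_kz^k$ be real polynomials with $A(1)>0$ and $A(1)+B(1)\ge0$. A mapping $S:C\to C$ is *normally $m$-generalized hybrid*, of *type* $(A,B)$, if
$$\sum_{k=0}^m a_k\|S^kx-Sy\|^2+\sum_{k=0}^m b_k\|S^kx-y\|^2\le0,\qquad \forall x,y\in C. \tag{1.1}$$

**Remark 1.1.** Several familiar classes are covered.

1. The case $m=1$ gives the normally generalized hybrid mappings [16].
2. The case $A(1)=-B(1)=1$ gives the generalized hybrid and $m$-generalized hybrid mappings [11, 13].
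3. Nonexpansive mappings have type $(z,-1)$, and nonspreading mappings have type $(2z-1,-z)$.

Baillon [1] proved that the Cesàro means of a bounded nonexpansive orbit converge weakly. Brézis and Browder [3] and Bruck [4] treated more general summation methods. Strong convergence can fail even for firmly nonexpansive mappings, as Bauschke and Tung [2] have shown. Baillon's theorem was extended to the classes above in [5, 11, 12, 13, 16], and to two commutative mappings in [9, 10]. For commutative $S_1,\dots,S_N$, Haruna et al. [7] obtained weak convergence of
$$\frac1{(n+1)^N}\sum_{\mu_1=0}^n\cdots\sum_{\mu_N=0}^n S_1^{\mu_1}\cdots S_N^{\mu_N}x. \tag{1.2}$$
Haruna, Lawan, Ugwunnadi and Aphane [8] then built (1.2) into a shrinking projection algorithm for split equilibrium problems.

The mean (1.2) runs over the whole semigroup generated by the mappings. It is natural to ask about the individual elements of this semigroup.

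> *Do the Cesàro means of a power $S^d$, or of a product $S_1S_2$, also converge weakly?*

For nonexpansive mappings the question does not arise, because powers and products are again nonexpansive. For a nonspreading mapping of a closed convex set with a fixed point, the iterates themselves converge weakly [15], which settles its powers. In general, however, (1.1) gives no inequality of the same form for $S^d$ or $S_1S_2$. To our knowledge, the question has not been considered.

We approach it through the *modulated means*
$$\frac1{(n+1)^N}\sum_{\mu\in\{0,\dots,n\}^N}\bar\lambda_1^{\mu_1}\cdots\bar\lambda_N^{\mu_N}\,S_1^{\mu_1}\cdots S_N^{\mu_N}x,\qquad\lambda\in\mathbb T^N, \tag{1.3}$$
taken in the complexification $H_{\mathbb C}$ of $H$. Such means go back to Wiener and Wintner [17]; see [6] for linear operators. To a type $(A,B)$ we attach the polynomials
$$Q(z)=A(z)+zB(z),\qquad L(z)=A(z)+B(z).$$

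**Definition 1.2.** A point $\xi\in\mathbb T$ is *exceptional* for $(A,B)$ if the following hold.

- (E1) $L(1)=0$, and $L$ is negative on some interval $(1-\varepsilon,1)$. We write $s$ for the multiplicity of the zero of $L$ at $1$.
- (E2) $A(\xi)=B(\xi)=0$.
- (E3) $\xi$ is a zero of the polynomial $A+\xi B$ of multiplicity greater than $s$.

Given types $(A_j,B_j)$, $1\le j\le N$, a point $\lambda\in\mathbb T^N$ is *resonant* if $Q_j(1)=Q_j(\lambda_j)=0$ for all $j$. It is *critical* if it is resonant and some $\lambda_j$ is exceptional for $(A_j,B_j)$.

The point $1$ is never exceptional. For $N=1$, critical and exceptional points coincide.

In the following list of contributions, "always" means for every bounded orbit of every commutative family of the prescribed types.

1. The means (1.3) always converge weakly if and only if $\lambda$ is not critical (Theorem 3.3).
2. The means (1.2) formed from $S_1^{d_1},\dots,S_N^{d_N}$ always converge weakly if and only if no critical $\lambda$ satisfies $\lambda_j^{d_j}=1$ for all $j$ (Corollary 3.4).
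3. For two mappings and $v_1,v_2\ge1$, the Cesàro means of $S_1^{v_1}S_2^{v_2}$ always converge weakly if and only if no critical $\lambda$ satisfies $\lambda_1^{v_1}\lambda_2^{v_2}=1$. We also determine when their limit always equals that of (1.2) (Theorem 3.5).
4. These criteria separate the cases $m=1$, $m=2$ and $m\ge3$ (Section 4).

Averaging (1.1) along an orbit is the standard method of the papers cited above, and our comparison of weak cluster points follows Opial [14]. We claim no novelty for nonexpansive mappings. The new ingredients are a summation lemma that handles common zeros of $A$ and $B$, a matching construction in the plane, and a closed-path argument for products.

## 2. Preliminaries

Dividing (1.1) by $A(1)$ does not affect Definition 1.2, so in Sections 2 and 3 we assume $A(1)=1$.

Let $\mathbb N_0=\{0,1,\dots\}$, let $e_1,\dots,e_N$ be the unit vectors of $\mathbb Z^N$, and put $\mathbf 1=(1,\dots,1)$. We write $\lambda^\mu=\prod_j\lambda_j^{\mu_j}$, and $\mu\to\infty$ means $\min_j\mu_j\to\infty$. The shifts are $E_jf(\mu)=f(\mu+e_j)$. If $\Theta(z)=\sum\theta_hz^h$ has summable coefficients, then $\Theta(E)f(\mu)=\sum\theta_hf(\mu+h)$. The inner product of $H_{\mathbb C}$ is linear in its first argument. The letter $K$ denotes positive constants that may change from line to line.

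A *Følner sequence* is a sequence of nonempty finite sets $F_n$ with $|F_n\triangle(F_n+e_j)|/|F_n|\to0$ for every $j$. Cubes of increasing size are an example. Put $M_n[f]=|F_n|^{-1}\sum_{\mu\in F_n}f(\mu)$. For $F_n\subset\mathbb N_0^N$ and bounded $f$, we use three elementary facts:

- $M_n[E_jf]-M_n[f]\to0$;
- if $f(\mu)$ has a limit as $\mu\to\infty$, then $M_n[f]$ has the same limit;
- $M_n[\bar\lambda^\mu]\to0$ for $\lambda\in\mathbb T^N\setminus\{\mathbf 1\}$.

Two Følner sequences can be interlaced. Hence a limit that exists for every Følner sequence does not depend on the sequence.

The first lemma is essentially the known mean convergence theorem [7, 9, 12]. We prove it in the form needed here.

**Lemma 2.1.** *Let $S_1,\dots,S_N:C\to C$ be commutative, of types $(A_j,B_j)$, and let $x_\mu=S_1^{\mu_1}\cdots S_N^{\mu_N}x$ be bounded. Then there is $p\in H$ such that $M_n[x_\mu]\rightharpoonup p$ for every Følner sequence in $\mathbb N_0^N$, and*
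$$\|S_jy-p\|\le\|y-p\|,\qquad\forall y\in C,\ 1\le j\le N. \tag{2.1}$$
*If $Q_j(1)>0$ for some $j$, then $x_\mu\to p$ strongly as $\mu\to\infty$.*

*Proof.* Along a subsequence, let $M_n[x_\mu]\rightharpoonup p$ and $M_n[\|x_\mu-p\|^2]\to V$. Replacing $x$ by $x_\mu$ in (1.1) and averaging gives
$$V+\|S_jy-p\|^2\le-B_j(1)\,(V+\|y-p\|^2).$$
Since $-B_j(1)\le1$, we obtain (2.1). If $Q_j(1)>0$, then $\theta=\max\{0,-B_j(1)\}<1$, and $\|x_\mu-p\|^2\le\theta^{\mu_j}(V+\|x-p\|^2)$.

Let $p'$ be another weak cluster point. Both $\|x_\mu-p\|$ and $\|x_\mu-p'\|$ are nonincreasing in $\mu$, so $\langle x_\mu,p-p'\rangle$ has a limit as $\mu\to\infty$. Averaging gives $\langle p,p-p'\rangle=\langle p',p-p'\rangle$. Hence $p=p'$. □

If $C$ is closed and convex, then $p\in C$, and (2.1) makes $p$ a common fixed point.

**Lemma 2.2.** *Let $L$ be a real polynomial with $L(1)=0$, and let $\kappa\ge1$ be an integer. If $L$ satisfies (E1), assume that $\kappa\le s$. Then there is $K=K(L,\kappa)$ with the following property. If $(u_k)$ is nonincreasing with limit $0$, $(\varphi_k)$ is a bounded complex sequence, and*
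$$|(1-E)^\kappa\varphi_k|\le-L(E)u_k,\qquad\forall k\ge0,$$
*then $|\varphi_k-\varphi_0|\le Ku_0$ for all $k$.*

*Proof.* Put $w=-L(E)u\ge0$ and $(Jw)_k=\sum_{l\ge k}w_l$.

Suppose that $i\ge2$ and that $(1-E)^i\varphi$ is dominated by a summable sequence $w'$. Then $(1-E)^{i-1}\varphi$ converges. Its limit is $0$, because it is the difference sequence of a bounded sequence. Thus $|(1-E)^{i-1}\varphi|\le Jw'$. Repeating this argument and summing once more gives
$$|\varphi_k-\varphi_0|\le(J^\kappa w)_0$$
whenever the right side is finite. This settles the case $L\equiv0$.

Otherwise write $-L(z)=(1-z)^sL_1(z)$ with $L_1(1)\ne0$. Condition (E1) says precisely that $L_1(1)>0$. Since $u_k\to0$, telescoping gives
$$0\le J^sw=L_1(E)u\le Ku.$$
As $w\le Jw\le J^2w\le\cdots$, the lemma follows when $\kappa\le s$.

If $\kappa>s$, then $L_1(1)<0$. Summing $L_1(E)u_l\ge0$ over $k\le l\le k'$ and using the monotonicity of $u$, we get
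$$0\le L_1(1)\sum_{l=k}^{k'}u_l+Ku_k.$$
Hence $Ju\le Ku$. Iterating this estimate gives $J^\kappa w\le Ku$. □

For bounded $f:\mathbb Z^d\to\mathbb C$, let $\operatorname{sp}f$ be the support of the distribution $\varphi\mapsto\varphi(E)f(0)$ on $\mathbb T^d$. We recall two standard facts.

**Lemma 2.3.** *Let $f:\mathbb Z^d\to\mathbb C$ be bounded.*

(i) *If $\Theta\in C^\infty(\mathbb T^d)$ and $\Theta(E)f=0$, then $\Theta$ vanishes on $\operatorname{sp}f$.*

(ii) *If $\operatorname{sp}f$ is finite, then $f$ is a linear combination of the functions $h\mapsto\lambda^h$, $\lambda\in\operatorname{sp}f$.*

*Proof.* For (i), divide test functions by $\Theta$ where $\Theta\neq0$. For (ii), a distribution with finite support is a combination of derivatives of point masses. Thus $f(h)=\sum_\lambda P_\lambda(h)\lambda^h$ with polynomials $P_\lambda$. A smooth cutoff isolates each term and shows that it is bounded, so each $P_\lambda$ is constant. □

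**Lemma 2.4.** *Let $(u_k)_{k\in\mathbb Z}$ be bounded in $H$, and suppose that*
$$\langle A(E)u_k,u_{l+1}\rangle+\langle B(E)u_k,u_l\rangle=0,\qquad\forall k,l\in\mathbb Z.$$
*Then $Q(E)u=0$.*

*Proof.* We may assume $Q\not\equiv0$. The polynomial $P(z,w)=wA(z)+B(z)$ annihilates $g(k,l)=\langle u_k,u_l\rangle$, and $P(\xi,\bar\xi)=\bar\xi Q(\xi)$ for $\xi\in\mathbb T$.

Let $Q(\xi)\ne0$, and let $\varphi$ be smooth and supported in a sufficiently small arc about $\xi$. Then $\Phi(z,w)=\varphi(z)\overline{\varphi(\bar w)}$ is a smooth multiple of $P$ on $\mathbb T^2$. Hence
$$\|\varphi(E)u_0\|^2=\Phi(E)g(0,0)=0.$$
So for each $y\in H$, the spectrum of $k\mapsto\langle u_k,y\rangle$ lies in the finite zero set of $Q$. Lemma 2.3(ii) completes the proof. □

Finally, identify $\mathbb R^2$ with $\mathbb C$. For the rotation $Sz=\xi z$, the left side of (1.1) equals
$$Q(1)(|x|^2+|y|^2)-2\operatorname{Re}\big(\bar\xi Q(\xi)x\bar y\big). \tag{2.2}$$
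This rotation therefore has type $(A,B)$ whenever $Q(1)=Q(\xi)=0$.

## 3. Main Results

Fix types $(A_1,B_1),\dots,(A_N,B_N)$.

**Assumption 3.1.**

- (A1) $C$ is a nonempty subset of a real Hilbert space $H$.
- (A2) $S_1,\dots,S_N:C\to C$ are commutative, and $S_j$ has type $(A_j,B_j)$.
- (A3) $x\in C$, and the orbit $x_\mu=S_1^{\mu_1}\cdots S_N^{\mu_N}x$, $\mu\in\mathbb N_0^N$, is bounded.

Condition (A3) is automatic if there is a common fixed point. We say that a sequence of means *always converges* if it converges weakly whenever Assumption 3.1 holds. The letter $p$ denotes the point given by Lemma 2.1.

We begin with the construction behind all our counterexamples. It uses the classical slowly oscillating function $t^{\mathrm i}=e^{\mathrm i\log t}$.

**Proposition 3.2.** *Let $\xi$ be exceptional for $(A,B)$. Put $\eta=1/(2s)$ and*
$$\gamma(t)=(1+t^{-\eta})^{1/2}\,t^{\mathrm i},\qquad t\ge1.$$
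*On the disc $D=\{z\in\mathbb C:|z|\le|\gamma(t_0)|\}$, define*
$$Tz=\xi z\quad(|z|\le1),\qquad T(\omega\gamma(t))=\xi\omega\gamma(t+1)\quad(\omega\in\mathbb T,\ t\ge t_0).$$
*If $t_0$ is large enough, then $T:D\to D$ is a $C^1$ mapping of type $(A,B)$ that fixes $0$ and commutes with all rotations about $0$. Moreover, for every integer $d\ge1$,*
$$\frac1{n+1}\sum_{k=0}^n\gamma(t_0+dk)=\frac{(dn)^{\mathrm i}}{1+\mathrm i}+o(1), \tag{3.1}$$
*and this sequence diverges.*

*Proof.* Since $|\gamma(t)|$ decreases strictly to $1$, the mapping is well defined. With $\zeta=\max\{|z|^2-1,0\}$, we have $Tz=\xi z\,\Psi(\zeta)$, where
$$\Psi(\zeta)=\left(\frac{1+\zeta(1+\zeta^{2s})^{-\eta}}{1+\zeta}\right)^{1/2}(1+\zeta^{2s})^{\mathrm i}. \tag{3.2}$$
This function is smooth and $\Psi'(0)=0$, so $T$ is $C^1$. Clearly $T$ fixes $0$ and commutes with rotations.

Write $Ty=\xi(y+\Delta_y)$. Since $A(1)=-B(1)=1$, the left side of (1.1) equals
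$$\begin{aligned}&\sum_k(a_k+b_k)|T^kx|^2+|Ty|^2-|y|^2\\&\qquad-2\operatorname{Re}\Big[\bar\xi\,\bar y\sum_k(a_k+\xi b_k)T^kx+\bar\xi\,\overline{\Delta_y}\sum_ka_kT^kx\Big].\end{aligned} \tag{3.3}$$
If $|x|\le1$, all three sums vanish, and (3.3) equals $|Ty|^2-|y|^2\le0$.

Now let $x=\omega\gamma(t)$, so that $T^kx=\xi^k\omega\gamma(t+k)$. Let $y=\omega'\gamma(\tau)$ if $|y|>1$, and put $\tau=\infty$ if $|y|\le1$. All constants below are independent of $t_0$.

We have $|\gamma^{(l)}(t)|\le K_lt^{-l}$ for every $l$. By (E3) and (E2), the polynomials $(A+\xi B)(\xi z)$ and $A(\xi z)$ are divisible by $(z-1)^{s+1}$ and $z-1$, respectively. Hence
$$\Big|\sum_k(a_k+\xi b_k)T^kx\Big|\le Kt^{-s-1},\qquad\Big|\sum_ka_kT^kx\Big|\le Kt^{-1},\qquad|\Delta_y|\le K\tau^{-1}.$$
By (E1), $-L(z)=(1-z)^sL_1(z)$ with $L_1(1)>0$. So the first sum in (3.3) is
$$L(E)t^{-\eta}\sim-L_1(1)\,\eta(\eta+1)\cdots(\eta+s-1)\,t^{-s-\eta}.$$
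Also $|y|^2-|Ty|^2=\tau^{-\eta}-(\tau+1)^{-\eta}$. Thus, for some $\varepsilon_0>0$ and all large $t_0$, expression (3.3) is at most
$$-\varepsilon_0\big(t^{-s-\eta}+\tau^{-1-\eta}\big)+K\big(t^{-s-1}+t^{-1}\tau^{-1}\big).$$
Since $\eta\le1/2$, we have $t^{-s-1}\le t^{-1/2}t^{-s-\eta}$. If $\tau\ge t^s$, then $t^{-1}\tau^{-1}\le t^{-s-1}$. If $\tau\le t^s$, then $\tau^\eta\le t^{1/2}$, so $t^{-1}\tau^{-1}\le t^{-1/2}\tau^{-1-\eta}$. Therefore (3.3) is nonpositive once $t_0$ is large.

Finally, (3.1) follows from $\gamma(t)=t^{\mathrm i}+o(1)$ and the Riemann sums for $\int_0^1u^{\mathrm i}\,du=1/(1+\mathrm i)$. □

Let $\lambda$ be critical, with $\lambda_j$ exceptional. Take for $S_j$ the mapping $T$ associated with $\xi=\lambda_j$. For $l\ne j$, take for $S_l$ the rotation of $D$ by $\lambda_l$, which has the required type by (2.2). With $x=\gamma(t_0)$, Assumption 3.1 holds and
$$x_\mu=\lambda^\mu\gamma(t_0+\mu_j). \tag{3.4}$$

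**Theorem 3.3.** *The means (1.3) always converge if and only if $\lambda$ is not critical.*

*More precisely, let Assumption 3.1 hold and let $\lambda$ be noncritical. Then there is $c_\lambda\in H_{\mathbb C}$ such that*
$$M_n[\bar\lambda^\mu x_\mu]\rightharpoonup c_\lambda$$
*for every Følner sequence in $\mathbb N_0^N$. Here $c_{\mathbf 1}=p$, and $c_\lambda=0$ if $\lambda\ne\mathbf 1$ is not resonant.*

*Proof.* Suppose first that $\lambda$ is critical, and consider the orbit (3.4). The identification $\mathbb R^2\to\mathbb C$ extends to a complex-linear functional on the complexification of $\mathbb R^2$. This functional sends (1.3) to the divergent sequence (3.1) with $d=1$.

Now let $\lambda$ be noncritical. By Lemma 2.1, we may assume that $\lambda\ne\mathbf 1$ and that $Q_j(1)=0$ for all $j$. After a translation, $p=0$. Then $r_\mu=\|x_\mu\|^2$ is nonincreasing and tends to a limit $r$ as $\mu\to\infty$.

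Let $q$ be the weak limit of $M_n[\bar\lambda^\mu x_\mu]$ along a subsequence. Along that subsequence, for each $h\in\mathbb N_0^N$,
$$M_n[x_{\mu+h}]\rightharpoonup0,\qquad M_n[\bar\lambda^\mu x_{\mu+h}]\rightharpoonup\lambda^hq,\qquad M_n[r_{\mu+h}]\to r,\qquad M_n[\bar\lambda^\mu r_{\mu+h}]\to0.$$

**Step 1. Two inequalities for $q$.** Fix $j$, write $A,B,L$ for $A_j,B_j,L_j$, and fix $y\in C$. Every nonnegative function $g$ satisfies $|M_n[\bar\lambda^\mu g]|\le M_n[g]$. Take for $g(\mu)$ the negative of the left side of (1.1) for $S_j$, evaluated first at the pair $(x_\mu,y)$ and then at the pair $(y,x_\mu)$. Expanding the squares and passing to the limit gives
$$2\big|A(\lambda_j)\langle q,S_jy\rangle+B(\lambda_j)\langle q,y\rangle\big|\le\|y\|^2-\|S_jy\|^2,$$
$$2\Big|\sum_k(\lambda_ja_k+b_k)\langle q,S_j^ky\rangle\Big|\le-\sum_k(a_k+b_k)\|S_j^ky\|^2.$$
Put $f(\mu)=\langle q,\bar\lambda^\mu x_\mu\rangle$ and $W_j(z)=(\lambda_jA+B)(\bar\lambda_jz)$. Choosing $y=x_\mu$, we obtain
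$$2\big|\bar\lambda_jA(\lambda_j)f(\mu+e_j)+B(\lambda_j)f(\mu)\big|\le r_\mu-r_{\mu+e_j}, \tag{3.5}$$
$$2\,|W_j(E_j)f(\mu)|\le-L(E_j)r_\mu. \tag{3.6}$$
Along the chosen subsequence, $M_n[f]\to\|q\|^2$. Averaging (3.5) therefore gives $Q_j(\lambda_j)\|q\|^2=0$. If $\lambda$ is not resonant, every cluster point $q$ is $0$, and we are done. From now on $\lambda$ is resonant, so no $\lambda_j$ is exceptional.

**Step 2. Control in one direction.** We claim that for each $j$ there is a polynomial $G_j$ with $G_j(1)\neq0$ such that
$$|G_j(E_j)f(\mu+ke_j)-G_j(E_j)f(\mu)|\le K(r_\mu-r),\qquad\forall\mu\in\mathbb N_0^N,\ k\ge0. \tag{3.7}$$
By resonance, $B(\lambda_j)=-\bar\lambda_jA(\lambda_j)$. If $A(\lambda_j)\ne0$, then (3.5) telescopes and gives (3.7) with $G_j=1$.

If $A(\lambda_j)=0$, then (E2) holds and $\lambda_j\ne1$. The polynomial $A+\lambda_jB$ is nonzero, since its value at $1$ is $1-\lambda_j$. Let $\kappa\ge1$ be the multiplicity of its zero at $\lambda_j$. As $A$ and $B$ are real, complex conjugation shows that
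$$W_j(z)=(1-z)^\kappa G_j(z),\qquad G_j(1)\ne0.$$
Because $\lambda_j$ is not exceptional, either (E1) fails or $\kappa\le s$. By (3.6), Lemma 2.2 applies to
$$\varphi_k=2G_j(E_j)f(\mu+ke_j),\qquad u_k=r_{\mu+ke_j}-\lim_{l\to\infty}r_{\mu+le_j}.$$
Since $u_0\le r_\mu-r$, this proves (3.7).

**Step 3. Uniqueness of the cluster point.** Put $\tilde f=G_1(E_1)\cdots G_N(E_N)f$. Changing one coordinate at a time, and using (3.7) and the monotonicity of $r_\mu$, we get
$$|\tilde f(\nu)-\tilde f(\mu)|\le K(r_\mu-r)\qquad\text{whenever }\nu\ge\mu.$$
Thus $\tilde f(\mu)$ has a limit as $\mu\to\infty$. Since $M_n[\tilde f]-\prod_jG_j(1)\,M_n[f]\to0$, the whole sequence $M_n[f]$ converges. Its limit must be $\|q\|^2$.

Any other weak cluster point $q'$ therefore satisfies $\langle q,q'\rangle=\|q\|^2$. By symmetry, $\langle q',q\rangle=\|q'\|^2$. Hence $q=q'$. □

**Corollary 3.4.** *Let $d_1,\dots,d_N$ be positive integers, and let $\Lambda=\{\lambda\in\mathbb T^N:\lambda_j^{d_j}=1\text{ for all }j\}$. The means*
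$$\frac1{(n+1)^N}\sum_{\mu\in\{0,\dots,n\}^N}S_1^{d_1\mu_1}\cdots S_N^{d_N\mu_N}x$$
*always converge if and only if $\Lambda$ contains no critical point. In that case their weak limit is $\sum_{\lambda\in\Lambda}c_\lambda$.*

*Proof.* Take $F_n=\prod_j\{0,\dots,d_j(n+1)-1\}$. The displayed mean equals $\sum_{\lambda\in\Lambda}M_n[\bar\lambda^\mu x_\mu]$, so Theorem 3.3 gives sufficiency. If $\lambda\in\Lambda$ is critical, then for the orbit (3.4) the displayed mean is (3.1) with $d=d_j$. □

We now turn to products. The exponents occurring in the orbit of $S_1^{v_1}S_2^{v_2}$ have density zero in $\mathbb N_0^2$, so Theorem 3.3 does not control this orbit directly.

**Theorem 3.5.** *Let $N=2$, let $v=(v_1,v_2)$ with integers $v_1,v_2\ge1$, and put*
$$z_n=\frac1{n+1}\sum_{k=0}^n\big(S_1^{v_1}S_2^{v_2}\big)^kx.$$

(i) *The sequence $(z_n)$ always converges if and only if no critical $\lambda$ satisfies $\lambda^v=1$.*

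(ii) *It always converges to $p$ if and only if no resonant $\lambda\ne\mathbf 1$ satisfies $\lambda^v=1$.*

*Proof.* If $\lambda$ is critical and $\lambda^v=1$, the orbit (3.4) gives $x_{kv}=\gamma(t_0+kv_j)$. Then $(z_n)$ diverges by (3.1). If $\lambda\neq\mathbf 1$ is resonant and $\lambda^v=1$, take the rotations by $\lambda_1$ and $\lambda_2$, and any $x\ne0$. Then $z_n=x$, whereas $p=0$. This proves necessity in both parts.

For sufficiency, assume that no critical $\lambda$ satisfies $\lambda^v=1$. This also holds under the hypothesis of (ii). As before, we may assume $Q_1(1)=Q_2(1)=0$ and $p=0$, and we have $\|x_\mu\|^2\to r$.

Put $x_\mu=0$ for $\mu\in\mathbb Z^2\setminus\mathbb N_0^2$. Call $q:\mathbb Z^2\to H$ a *limit field* if, along one subsequence of the integers $n$,
$$\frac1{n+1}\sum_{k=0}^nx_{kv+h}\rightharpoonup q_h,\qquad\forall h\in\mathbb Z^2.$$
By a diagonal argument, every subsequence has a further subsequence that defines a limit field. It therefore suffices for (i) to show that there is only one limit field. Each limit field is bounded and satisfies $q_{h+v}=q_h$.

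Let $q$ be a limit field. Replace $x$ by $x_{kv+h}$ in (1.1) and average over $k$. This gives
$$2\langle A_j(E_j)q_h,S_jy\rangle+2\langle B_j(E_j)q_h,y\rangle\ge\|S_jy\|^2-\|y\|^2,\qquad\forall y\in C. \tag{3.8}$$
Next put $y=x_{kv+\mu}$ and average again. We obtain
$$g_j(h,\mu):=\langle A_j(E_j)q_h,q_{\mu+e_j}\rangle+\langle B_j(E_j)q_h,q_\mu\rangle\ge0,\qquad\forall h,\mu\in\mathbb Z^2. \tag{3.9}$$

**Step 1. The modulated means of $q$.** Let $\lambda^v=1$, and let $(F_n)$ be a Følner sequence in $\mathbb Z^2$. Any sequence of translates $F_n+h_n\subset\mathbb N_0^2$ is again a Følner sequence. So the weak convergence in Theorem 3.3 is uniform over all such translates. Taking the translates $F_n+kv$ and averaging over $k$, we conclude that
$$\frac1{|F_n|}\sum_{h\in F_n}\bar\lambda^hq_h\rightharpoonup c_\lambda. \tag{3.10}$$

**Step 2. Equality holds in (3.9).** Regard $q$ as a function on $G=\mathbb Z^2/\mathbb Zv$. The homomorphism $\ell(h)=v_2h_1-v_1h_2$ is defined on $G$ and has finite fibres. For an integer $R\ge1$, put
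$$w_R(h)=\max\{0,1-|\ell(h)|/R\},\qquad Y_R=\sum_{h\in G}w_R(h)q_h.$$
For fixed $a\in\mathbb Z^2$,
$$\sum_{h\in G}w_R(h)q_{h+a}-Y_R=\frac{\ell(a)}R\Big(\sum_{0<\ell(h)<R}q_h-\sum_{-R<\ell(h)<0}q_h\Big)+O(1/R). \tag{3.11}$$
Each sum on the right is over $O(R)$ elements of $G$. The corresponding averages equal the averages of $q$ over the parallelograms
$$\{h\in\mathbb Z^2:\ 0<\pm\ell(h)<R,\ 0\le h_2<Rv_2\},$$
which form Følner sequences. By (3.10) with $\lambda=\mathbf 1$, these averages tend weakly to $p=0$. Hence (3.11) tends weakly to $0$.

Since $A_j(1)=-B_j(1)=1$, it follows that for fixed $\mu$ and $j$,
$$\sum_{h\in G}w_R(h)g_j(h,\mu)=\langle Y_R,q_{\mu+e_j}-q_\mu\rangle+o(1)\qquad(R\to\infty). \tag{3.12}$$
Choose a lattice path from $\mu$ to $\mu+v$, with steps $e_1$ and $e_2$, whose first step is $e_j$. This is possible because $v_1,v_2\ge1$. Add the identities (3.12) along the path. The inner products telescope to
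$$\langle Y_R,q_{\mu+v}-q_\mu\rangle=0.$$
All terms on the left are nonnegative, and $w_R(h)\to1$ for each $h$. Therefore $g_j(h,\mu)=0$ for all $h$, $\mu$ and $j$.

Applying Lemma 2.4 to the sequences $k\mapsto q_{h+ke_j}$, we obtain
$$Q_j(E_j)q=0,\qquad j=1,2. \tag{3.13}$$

Under the hypothesis of (ii), Lemma 2.3, (3.13) and the $v$-periodicity of $q$ show that $h\mapsto\langle q_h,y\rangle$ is constant for each $y\in H$. By (3.10), $q\equiv p$. This proves (ii).

**Step 3. Monotonicity after filtering.** Put $R_j=-B_j$, so that $R_j(1)=1$. By (3.13), $A_j(E_j)q_h=R_j(E_j)q_{h+e_j}$. Thus (3.8) becomes
$$2\langle R_j(E_j)q_{h+e_j},S_jy\rangle-2\langle R_j(E_j)q_h,y\rangle\ge\|S_jy\|^2-\|y\|^2. \tag{3.14}$$
For $0<\rho<1$, let
$$\Pi(z)=\frac{1-\rho}{1+\rho}\sum_{k\in\mathbb Z}\rho^{|k|}z^k.$$
This function is smooth and positive on $\mathbb T$, and $\Pi(1)=1$. The ratio $\rho^{|k-l|}/\rho^{|k|}$ lies between $\rho^{l}$ and $\rho^{-l}$ for $l\ge0$. Hence, for $\rho$ close to $1$, both $\Pi R_1$ and $\Pi R_2$ have positive coefficients. Fix such a $\rho$, and put
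$$\Theta(z_1,z_2)=\Pi(z_1)R_1(z_1)\,\Pi(z_2)R_2(z_2),\qquad\tilde q=\Theta(E)q.$$
For each $j$, the function $\Theta$ is $R_j(z_j)$ times a series with nonnegative coefficients of sum $1$. Averaging (3.14) over $h$ with these coefficients gives
$$2\langle\tilde q_{h+e_j},S_jy\rangle-\|S_jy\|^2\ge2\langle\tilde q_h,y\rangle-\|y\|^2,\qquad j=1,2.$$
Apply this along a path from $h$ to $h+v$, and use $\tilde q_{h+v}=\tilde q_h$. For all $h,a\in\mathbb Z^2$, the bounded sequence
$$k\mapsto2\langle\tilde q_h,x_{kv+a}\rangle-\|x_{kv+a}\|^2$$
is then eventually nondecreasing. Consequently $\langle\tilde q_h,x_{kv+a}\rangle$ converges as $k\to\infty$.

**Step 4. Uniqueness of the limit field.** Let $q'$ be another limit field, and put $\delta=q-q'$. Step 3 gives $\langle\tilde q_h,\delta_a\rangle=0$ for all $h$ and $a$. The same holds with $\Theta(E)q'$ in place of $\tilde q$. So $\Theta(E)\delta_h$ is orthogonal to every $\delta_a$. It also lies in their closed linear span, and hence $\Theta(E)\delta=0$.

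Let $y\in H$. By Lemma 2.3(i), the spectrum of $h\mapsto\langle\delta_h,y\rangle$ lies in
$$\{\lambda\in\mathbb T^2:\ \lambda^v=1,\ B_1(\lambda_1)B_2(\lambda_2)=0\}.$$
This set is finite, because $v_1,v_2\ne0$ and $B_j(1)\ne0$. By Lemma 2.3(ii), $\langle\delta_h,y\rangle$ is a finite sum of terms $\beta_\lambda\lambda^h$ with $\lambda^v=1$. Applying (3.10) to both $q$ and $q'$ gives $\beta_\lambda=\langle c_\lambda-c_\lambda,y\rangle=0$. Thus $q=q'$, which proves (i). □

**Remark 3.6.** Suppose that $Q_1$ and $Q_2$ have no common zero in $\mathbb T\setminus\{1\}$. By Theorem 3.5(ii), the mean of the $n+1$ points $(S_1S_2)^kx$ has the same weak limit as the mean (1.2) of $(n+1)^2$ points. For example, this holds if $S_1$ is nonspreading, in which case $Q_1=-(z-1)^2$, and $S_2$ has any type.

## 4. Applications

We now specialize the criteria to the classes in Remark 1.1, using two observations.

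- (O1) If $\xi$ is exceptional, then $L$ is a nonzero real polynomial of degree at most $m$ that vanishes at $1$, $\xi$ and $\bar\xi$.
- (O2) Let $R$ be a real polynomial with $R(1)>0$. For the type $(zR,-R)$, we have $L=(z-1)R$, $s=1$ and $A+\xi B=(z-\xi)R$. Its exceptional points are therefore exactly the zeros of $R$ in $\mathbb T$.

All orbits in this section are assumed to be bounded.

**Theorem 4.1.** *For a finite commutative family of normally generalized hybrid mappings, the modulated means (1.3) and the means in Corollary 3.4 converge weakly. For two such mappings, the Cesàro means of $S_1^{v_1}S_2^{v_2}$ converge weakly for all $v_1,v_2\ge0$.*

*Proof.* By (O1), there are no exceptional points when $m=1$. Apply Theorem 3.3, Corollary 3.4 and Theorem 3.5. If exactly one exponent $v_j$ is zero, use Corollary 3.4 with $N=1$. □

For $m=2$, a single one-parameter family of inequalities is responsible for every failure:
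$$\begin{aligned}&\theta\|S^2x-Sy\|^2+\|Sx-Sy\|^2+(1-\theta)\|x-Sy\|^2\\&\qquad\le(1-\theta)\|S^2x-y\|^2+\|Sx-y\|^2+\theta\|x-y\|^2,\qquad\theta>\tfrac12.\end{aligned} \tag{4.1}$$

**Theorem 4.2.** *Consider normally 2-generalized hybrid mappings.*

(i) *The Cesàro means of every odd power converge weakly.*

(ii) *For a given type and an even $d\ge2$, the Cesàro means of $S^d$ always converge if and only if (1.1) is not a positive multiple of an inequality (4.1).*

(iii) *For two commutative mappings, the Cesàro means of $S_1^{v_1}S_2^{v_2}$ converge weakly if neither defining inequality is such a multiple. On the other hand, for all $v_1,v_2\ge1$, they diverge for some $C^1$ mapping $S_1$ of a disc satisfying (4.1) and some rotation $S_2$ commuting with it.*

*Proof.* By (O1), only $-1$ can be exceptional. Normalize so that $A(1)=1$. Then $-1$ is exceptional exactly when
$$A+B=b(z^2-1)\ \text{ for some }b>0,\qquad A-B=\tfrac12(1+z)^2.$$
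Solving for $A$ and $B$ gives one half of (4.1), with $\theta=\frac12+b$. Parts (i) and (ii), and the first assertion of (iii), follow from Corollary 3.4 and Theorem 3.5.

For the last assertion, take $(A_2,B_2)=(z,-1)$, for which $Q_2\equiv0$. Choose $\lambda_1=-1$ and $\lambda_2$ with $\lambda_2^{v_2}=(-1)^{v_1}$, and use the orbit (3.4). □

**Theorem 4.3.** *Let $m\ge1$ and $d\ge2$.*

(i) *If $m\ge3$, there is a $C^1$ mapping $T$ of a closed disc that is $m$-generalized hybrid and for which the Cesàro means of $T^d$ diverge at some point.*

(ii) *The Cesàro means of $S^d$ converge weakly for every normally $m$-generalized hybrid mapping $S$ with rational coefficients if and only if $\gcd(d,m!)=1$.*

*Proof.* For (i), put $\xi=e^{2\pi\mathrm i/d}$. Apply (O2) with $R=(z-\xi)(z-\bar\xi)$, and then Proposition 3.2.

For (ii), suppose that a prime $l\le m$ divides $d$. By (O2), the choice $R=1+z+\dots+z^{l-1}$ makes $e^{2\pi\mathrm i/l}$ exceptional for a rational type of degree $l$. Corollary 3.4 then gives a divergent example.

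Conversely, suppose that a rational type has an exceptional root of unity of order $e$, where $e\mid d$ and $e>1$. By (O1), the nonzero rational polynomial $L$ is divisible by $(z-1)\Phi_e(z)$, where $\Phi_e$ is the cyclotomic polynomial. For any prime $l\mid e$, this gives $m\ge1+\deg\Phi_e\ge l$. Hence $\gcd(d,m!)>1$. □

## 5. Numerical Example

We make Proposition 3.2 explicit for the inequality
$$|T^2x-Ty|^2+|Tx-Ty|^2\le|Tx-y|^2+|x-y|^2, \tag{5.1}$$
which is (4.1) with $\theta=1$. Let $C=\{z\in\mathbb C:|z|^2\le1.1\}$ and $\zeta=\max\{|z|^2-1,0\}$, and define
$$Tz=-z\left(\frac{1+\zeta/\sqrt{1+\zeta^2}}{1+\zeta}\right)^{1/2}e^{\mathrm i\log(1+\zeta^2)}.$$
This is (3.2) with $\xi=-1$, $s=1$ and $t_0=100$.

For $t\ge100$, differentiation gives $|\gamma(t)|\le1.05$, $|\gamma'(t)|\le1.1/t$ and $|\gamma''(t)|\le1.6/t^2$. By (3.3), when $|x|>1$ the left side of (5.1) minus its right side is at most
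$$-0.97\big(t^{-3/2}+\tau^{-3/2}\big)+3.36\,t^{-2}+2.42\,t^{-1}\tau^{-1}.$$
This is nonpositive for $t,\tau\ge100$. The case $|x|\le1$ is as in Proposition 3.2, so (5.1) holds on $C$.

Starting from $x=\sqrt{1.1}$, we have
$$T^kx=(-1)^k\big(1+(100+k)^{-1/2}\big)^{1/2}(1+k/100)^{\mathrm i}.$$
The Cesàro means of $T$ tend to the fixed point $0$. Those of $T^2$ satisfy
$$\frac1{n+1}\sum_{k=0}^nT^{2k}x=\frac1{\sqrt2}\exp\Big(\mathrm i\Big(\log\frac n{50}-\frac\pi4\Big)\Big)+o(1).$$
The leading term takes the following values.

| $n$ | $5\cdot10^4$ | $5\cdot10^5$ | $5\cdot10^6$ | $5\cdot10^7$ |
|---|---|---|---|---|
| real part | $0.698$ | $-0.382$ | $-0.187$ | $0.632$ |
| imaginary part | $-0.113$ | $0.595$ | $-0.682$ | $0.316$ |

The means of $T^2$ accumulate at every point of the circle of radius $1/\sqrt2$. By Lemma 2.1, $T^2$ is not normally $m$-generalized hybrid for any $m$, although $T$ is 2-generalized hybrid.

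## 6. Conclusion

For bounded orbits in Hilbert spaces, we have determined which coefficients guarantee weak convergence of the modulated means of a commutative family, of the means of its powers, and of the means of a product of two of its members. In each case the only obstruction is a critical point, and that obstruction already occurs for $C^1$ mappings of a disc. It is absent for $m=1$ and first appears at $m=2$.

Two matters are not settled here. Theorem 3.5 does not cover products of three or more generators, since Step 2 of its proof uses that $\mathbb Z^2/\mathbb Zv$ has rank one. Also, when the limit of the means of a power or product differs from $p$, we do not claim that it is a fixed point of that power or product.

## References

[1] J.B. Baillon, Un Théorème de Type Ergodique pour les Contractions Non Linéaires dans un Espace de Hilbert, C. R. Acad. Sci. Paris Sér. A-B 280 (1975), A1511–A1514.

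[2] H.H. Bauschke, T.T. Tung, Cesàro Means of Firmly Nonexpansive Iterates Need Not Converge Strongly, arXiv:2605.25491 (2026).

[3] H. Brézis, F.E. Browder, Nonlinear Ergodic Theorems, Bull. Amer. Math. Soc. 82 (1976), 959–961.

[4] R.E. Bruck, On the Almost-Convergence of Iterates of a Nonexpansive Mapping in Hilbert Space and the Structure of the Weak ω-Limit Set, Israel J. Math. 29 (1978), 1–16.

[5] B. Djafari Rouhani, Ergodic and Fixed Point Theorems for Sequences and Nonlinear Mappings in a Hilbert Space, Demonstr. Math. 51 (2018), 27–36.

[6] T. Eisner, M. Lin, On Modulated Ergodic Theorems, arXiv:1709.05322 (2017).

[7] L.Y. Haruna, B. Ali, Y. Shehu, J.C. Yao, A Mean Convergence Theorem Without Convexity for Finite Commutative Nonlinear Mappings in Reflexive Banach Spaces, Mathematics 10 (2022), 1678.

[8] L.Y. Haruna, M.S. Lawan, G.C. Ugwunnadi, M. Aphane, Strong Convergence of Cesàro Mean Sequences and Split Equilibrium Solutions via Hybrid Mappings in Hilbert Spaces, Int. J. Anal. Appl. 23 (2025), 289.

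[9] M. Hojo, A. Kondo, W. Takahashi, Weak and Strong Convergence Theorems for Commutative Normally 2-Generalized Hybrid Mappings in Hilbert Spaces, Linear Nonlinear Anal. 4 (2018), 117–134.

[10] M. Hojo, S. Takahashi, W. Takahashi, Attractive Point and Ergodic Theorems for Two Nonlinear Mappings in Hilbert Spaces, Linear Nonlinear Anal. 3 (2017), 275–286.

[11] P. Kocourek, W. Takahashi, J.C. Yao, Fixed Point Theorems and Weak Convergence Theorems for Generalized Hybrid Mappings in Hilbert Spaces, Taiwan. J. Math. 14 (2010), 2497–2511.

[12] A. Kondo, W. Takahashi, Attractive Point and Weak Convergence Theorems for Normally N-Generalized Hybrid Mappings in Hilbert Spaces, Linear Nonlinear Anal. 3 (2017), 297–310.

[13] T. Maruyama, W. Takahashi, M. Yao, Fixed Point and Mean Ergodic Theorems for New Nonlinear Mappings in Hilbert Spaces, J. Nonlinear Convex Anal. 12 (2011), 185–197.

[14] Z. Opial, Weak Convergence of the Sequence of Successive Approximations for Nonexpansive Mappings, Bull. Amer. Math. Soc. 73 (1967), 591–597.

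[15] T. Suzuki, Fixed Point Theorems for a New Nonlinear Mapping Similar to a Nonspreading Mapping, Fixed Point Theory Appl. 2014 (2014), 47.

[16] W. Takahashi, N.C. Wong, J.C. Yao, Attractive Point and Weak Convergence Theorems for New Generalized Hybrid Mappings in Hilbert Spaces, J. Nonlinear Convex Anal. 13 (2012), 745–757.

[17] N. Wiener, A. Wintner, Harmonic Analysis and Ergodic Theory, Amer. J. Math. 63 (1941), 415–426.
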